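# A short proof of a corrected accuracy theorem for SPSA with two measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** Granichin and Vakhitov stated a four-part convergence theorem for the two-measurement SPSA algorithm under noise with a moment of order $\rho\in(1,2]$. The theorem is false as printed: one quadratic example meets all its conditions and violates all four conclusions. We give a short, self-contained proof of all four parts of a corrected version. The correction normalizes the perturbations, changes the coefficients, replaces an upper limit by a lower one, and adds a growth condition. For identically distributed pairs of samples, this condition is necessary for a finite-time bound of the stated form.

**Key–Words:** Stochastic optimization, SPSA, Arbitrary noise, Lyapunov function, Rate of convergence

## 1 Introduction

A function that is known only through noisy measurements can often be minimized by probing it in random directions. This is the idea of simultaneous perturbation stochastic approximation (SPSA) [1, 2, 3]. If the directions are centered and independent of the noise, the noise cancels on average, even when it is biased or correlated in time.

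Theorem 1 of Granichin and Vakhitov [4] treats noise that may have infinite variance. It asserts convergence in mean, an asymptotic rate, a finite-time bound, and almost sure convergence with a confidence estimate.

That theorem cannot be proved literally, because it is false (Section 6). We prove its four conclusions after the corrections listed in Section 4, for every dimension and every $\rho\in(1,2]$, under the same moment condition on the additive noise.

### 1.1 Previous Experience

The only argument we know for this theorem is the one in [4], which continues the one-measurement study [5]. It applies the mean-value theorem to the Lyapunov function, then to the measurements around the current estimate, and again around the minimum point. The four conclusions are then quoted from Polyak [6].

We keep the Lyapunov function and simplify both halves of the argument.

- The measurements are expanded only once. The same identity gives the mean and the $\rho$-th moment of a step, with no intermediate points to track.
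- Polyak's lemma is not needed, nor is any martingale convergence theorem. One telescoping inequality gives parts 1)–3), and one stopping time gives both claims of part 4).

The individual tools are classical. Power inequalities such as (5) below are standard for infinite-variance noise; see [7, 8] and, closest to our setting, [9]. The last paper obtains almost sure convergence for unbiased observations from the almost supermartingale theorem, under a growth condition similar to our (A.3). Comparison of numerical recursions goes back to Chung [10] and Polyak [6]. The stopping argument is Lenglart's [11], and martingale convergence is also avoided in [12]. Our main counterexample uses the instability that Lauand and Meyn [13] proved for SPSA with one measurement.

Sections 2–4 give the problem, the algorithm and the theorem. Section 5 contains the whole proof, and Section 6 shows why corrections are needed.

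## 2 The Problem Statement and Main Assumptions

Let $\mathrm P_w$ be a distribution with support $\mathbb W\subset\mathbb R^p$. Let $F:\mathbb R^q\times\mathbb R^p\to\mathbb R$ be measurable and differentiable in its first argument, with $F(x,\cdot)$ and $\nabla_xF(x,\cdot)$ bounded on $\mathbb W$ for each $x$. A measurement at $x$ returns $F(x,w)+v$, where $w$ has law $\mathrm P_w$ and $v$ is noise. We seek the minimum point $\theta_\star$ of
$$f(x)=\int F(x,w)\,\mathrm P_w(dw).$$

Fix $\rho\in(1,2]$. Write $\|\cdot\|$ for the norm of $l_\rho$ and $\|\cdot\|_*$ for the dual norm of $l_{\rho/(\rho-1)}$, so that $\|h\|_*\le\|h\|$. Put
$$V(x)=\|x-\theta_\star\|^\rho .$$

The first two assumptions are those of [4].

**A.1** The minimum point is unique, and for some $\mu>0$ and all $x$,
$$\langle\nabla V(x),\nabla f(x)\rangle\ge\mu V(x).$$

**A.2** For some $M>0$, all $x,y$ and all $w\in\mathbb W$,
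$$\|\nabla_xF(x,w)-\nabla_xF(y,w)\|_*\le M\|x-y\|_* .$$

The third is added. It concerns the two samples $w_n^+,w_n^-$ used at step $n$, each of law $\mathrm P_w$.

**A.3** For some $c_3,c_4\ge0$ and all $x$ and $n$,
$$\mathrm E|F(x,w_n^+)-F(x,w_n^-)|^\rho\le c_3+c_4V(x).$$

Condition (A.3) holds with $c_3=c_4=0$ if $F(x,w)=f(x)$ or if $w_n^+=w_n^-$. It also holds if the differences $F(\cdot,w)-F(\cdot,w')$ are uniformly Lipschitz. It fails for $F(x,w)=wx^2$ with independent nondegenerate samples, and this model supplies our main counterexample.

## 3 Algorithm

Take $\hat\theta_0\in\mathbb R^q$ and positive numbers $\alpha_n,\beta_n$. For $n\ge1$ set
$$
y_n^\pm=F(\hat\theta_{n-1}\pm\beta_n\Delta_n,w_n^\pm)+v_n^\pm,\qquad
\hat\theta_n=\hat\theta_{n-1}-\alpha_n\Delta_n\frac{y_n^+-y_n^-}{2\beta_n}. \tag{1}
$$
The random perturbations satisfy
$$\mathrm E\Delta_n=0,\qquad \mathrm E\Delta_n\Delta_n^{\mathsf T}=I,\qquad |\Delta_n^{(i)}|\le K. \tag{2}$$

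Put $Q=qK^2$. Since $K\ge1$, we have $\|\Delta_n\|^\rho\le Q$ and $\|\Delta_n\|\,\|\Delta_n\|_*\le Q$. For the usual independent random signs, $Q=q$.

## 4 Convergence

Let $\mathcal F_n=\sigma(\hat\theta_0,\dots,\hat\theta_n)$ and $c_1=\sup_{w\in\mathbb W}\|\nabla_xF(\theta_\star,w)\|_*^\rho$. For $n\ge1$ define
$$a_n=\tfrac1\rho\,\alpha_n\beta_nQ^{\frac{\rho+1}{\rho}}M,\qquad d_n=\rho\,\alpha_n^\rho\beta_n^{-\rho},$$
$$\gamma_n=\alpha_n\mu-(\rho-1)a_n-Qd_n\big(c_4+Q(2M\beta_n)^\rho\big),$$
$$\phi_n=a_n+Qd_n\big(c_3+Qc_1(2\beta_n)^\rho+(QM\beta_n^2)^\rho\big),$$
$$b_n=\phi_n+Qd_n\mathrm E\{|v_n^+-v_n^-|^\rho\mid\mathcal F_{n-1}\}.$$

**Theorem 1.** *Assume (A.1)–(A.3) and (2). Suppose that for every $n\ge1$:*

- *the three objects $\Delta_n$, $(w_n^+,w_n^-)$ and $(\hat\theta_0,\dots,\hat\theta_{n-1},v_n^+,v_n^-)$ are mutually independent;*
- *$\mathrm E|v_n^+-v_n^-|^\rho\le\sigma_n^\rho<\infty$;*
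- *$0<\gamma_n<1$.*

*Take any $\mu_0>0$ and put*
$$\mu_n=\frac{\phi_n+Qd_n\sigma_n^\rho}{\gamma_n}\quad(n\ge1),\qquad z_n=\Big(1-\frac{\mu_{n+1}}{\mu_n}\Big)\frac1{\gamma_{n+1}}\quad(n\ge0).$$
*If $\sum_n\gamma_n=\infty$ and $\mu_n\to0$, then the estimates (1) have the following properties.*

*1) $\mathrm EV(\hat\theta_n)\to0$.*

*2) If $\liminf_n z_n>1$, then $\mathrm EV(\hat\theta_n)=\mathcal O\big(\prod_{i=1}^n(1-\gamma_i)\big)$.*

*3) If $z_n\ge z>1$ for all $n\ge0$, then*
$$\mathrm EV(\hat\theta_n)\le\Big(V(\hat\theta_0)+\frac{\mu_0}{z-1}\Big)\prod_{i=1}^n(1-\gamma_i).$$

*4) If $\sum_nb_n<\infty$ almost surely, then $\hat\theta_n\to\theta_\star$ almost surely, and for all $m\ge0$ and $\varepsilon>0$,*
$$\mathrm P\{V(\hat\theta_n)\le\varepsilon\ \ \forall n\ge m\}\ge1-\frac1\varepsilon\Big(\mathrm EV(\hat\theta_m)+\sum_{n>m}(\phi_n+Qd_n\sigma_n^\rho)\Big). \tag{3}$$

**Remark 1.** There are four corrections to the statement in [4].

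(a) Condition (A.3) is added.

(b) The components of $\Delta_n$ have unit variance. The argument of [4] uses this without stating it.

(c) The coefficients are changed. Those printed in [4] are, with $Q=q$,
$$\gamma_n^\circ=\alpha_n\mu-(\rho-1)a_n+2^{3\rho-2}c_1,\qquad \phi_n^\circ=a_n+2^{3\rho-2}c_1\beta_nq^\rho+2^{2\rho-2}c_2,$$
where $c_2=\max_{w,w'\in\mathbb W}|F(\theta_\star,w)-F(\theta_\star,w')|^\rho$. Only the terms that come from the $\rho$-th moment of a step differ.

(d) Part 2) has a lower limit in place of an upper limit.

**Remark 2.** The remaining differences are minor.

- Independence is read jointly, as the argument of [4] requires. Products are indexed by the steps $1,\dots,n$ actually performed.
- For $Q=q$ our noise factor is at most the printed factors $q^\rho$ and $2^\rho q^\rho$. These are recovered by enlarging $\sigma_n$.
- The strict bounds on $\gamma_n$ lose nothing. The definition of $\mu_n$ needs $\gamma_n\neq0$. Also, (A.1) and (A.2) at $x=\theta_\star+(1,0,\dots,0)$ give $\mu\le\rho M$, so $\gamma_n\le\rho\,(t-(2t)^\rho)<1$ with $t=\alpha_nM$.

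**Remark 3.** Suppose $\sigma_n$ is bounded, $\beta_n\to0$, $\alpha_n^{\rho-1}\beta_n^{-\rho}\to0$ and $\sum\alpha_n=\infty$. Then $\gamma_n\sim\mu\alpha_n$ and $\mu_n\to0$. Thus the step-size conditions hold once finitely many initial terms are dropped.

## 5 Proof

We use two Taylor bounds:
$$|F(x+h,w)-F(x,w)-\langle\nabla_xF(x,w),h\rangle|\le\tfrac M2\|h\|_*\|h\|, \tag{4}$$
$$V(x+h)\le V(x)+\langle\nabla V(x),h\rangle+2^{2-\rho}\|h\|^\rho. \tag{5}$$

Bound (4) is (A.2) integrated along a segment. Averaging it over $w$ shows that $\nabla f(x)=\int\nabla_xF(x,w)\,\mathrm P_w(dw)$.

For (5), the function $s(t)=\operatorname{sign}(t)|t|^{\rho-1}$ satisfies $|s(t)-s(t')|\le2^{2-\rho}|t-t'|^{\rho-1}$. This follows from subadditivity of $t^{\rho-1}$ when the signs agree and from its concavity when they differ. Since $(|t|^\rho)'=\rho s(t)$, integration in each coordinate gives (5).

**One step.** Fix $n$, put $x=\hat\theta_{n-1}$ and $h=\hat\theta_n-x$, and write $\mathrm E'$ for expectation given $\mathcal F_{n-1}$. By (4),
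$$y_n^+-y_n^-=2\beta_n\langle g,\Delta_n\rangle+u+v+r,\qquad |r|\le QM\beta_n^2, \tag{6}$$
where
$$g=\tfrac12\big(\nabla_xF(x,w_n^+)+\nabla_xF(x,w_n^-)\big),\qquad u=F(x,w_n^+)-F(x,w_n^-),\qquad v=v_n^+-v_n^- .$$

The vector $\Delta_n$ is independent of $(\mathcal F_{n-1},g,u,v)$, and $\mathrm E'g=\nabla f(x)$. So by (2), only $r$ contributes a bias:
$$\|\mathrm E'h+\alpha_n\nabla f(x)\|=\frac{\alpha_n}{2\beta_n}\|\mathrm E'\{r\Delta_n\}\|\le a_n .$$
Young's inequality gives $\|\nabla V\|_*=\rho V^{(\rho-1)/\rho}\le(\rho-1)V+1$. Hence, by (A.1),
$$\langle\nabla V(x),\mathrm E'h\rangle\le-\alpha_n\mu V(x)+a_n\big((\rho-1)V(x)+1\big). \tag{7}$$

By (A.2), $|\langle g,\Delta_n\rangle|\le(Qc_1)^{1/\rho}+M(QV(x))^{1/\rho}$. Thus (6) bounds $|y_n^+-y_n^-|$ by a sum of five nonnegative terms $t_j$. Using $(\sum t_j)^\rho\le5^{\rho-1}\sum t_j^\rho$ and $2^{2-2\rho}5^{\rho-1}=(5/4)^{\rho-1}\le\rho$, we get
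$$2^{2-\rho}\|h\|^\rho\le Qd_n\Big(Q(2\beta_n)^\rho\big(c_1+M^\rho V(x)\big)+|u|^\rho+|v|^\rho+(QM\beta_n^2)^\rho\Big). \tag{8}$$

Apply $\mathrm E'$ to (5), insert (7) and (8), and bound $\mathrm E'|u|^\rho$ by (A.3). With $V_n=V(\hat\theta_n)$, the result is
$$\mathrm E\{V_n\mid\mathcal F_{n-1}\}\le(1-\gamma_n)V_{n-1}+b_n. \tag{9}$$

**Parts 1)–3).** By (9), the numbers $e_n=\mathrm EV_n$ are finite and satisfy $e_n\le(1-\gamma_n)e_{n-1}+\gamma_n\mu_n$. Suppose real numbers $s_n$ satisfy $s_n+\gamma_n\mu_n\le(1-\gamma_n)s_{n-1}$ for $n>m$. Adding the two inequalities and iterating gives
$$e_n+s_n\le(e_m+s_m)\prod_{i=m+1}^n(1-\gamma_i). \tag{10}$$

For any $\delta>0$, the constant $s_n=-\delta$ is admissible when $m$ is large, because $\mu_n\to0$. The product tends to zero, so $\limsup e_n\le\delta$. This proves 1).

If $z_n\ge z>1$ for $n\ge m$, then $\mu_n\le(1-z\gamma_n)\mu_{n-1}\le\mu_{n-1}$ for $n>m$. Now $s_n=\mu_n/(z-1)$ is admissible, since
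$$s_n+\gamma_n\mu_n\le\Big(\frac{1-z\gamma_n}{z-1}+\gamma_n\Big)\mu_{n-1}=(1-\gamma_n)s_{n-1}.$$
So (10) gives 2) with $m$ large, and 3) with $m=0$.

**Part 4).** Fix $\delta\in(0,\infty]$ and put $B_m=\sum_{k>m}b_k$. Let $\tau$ be the first $n\ge m$ for which $V_n>\varepsilon$ or $b_{m+1}+\dots+b_{n+1}>\delta$. This is a stopping time, because $b_{n+1}$ is $\mathcal F_n$-measurable.

By (9), $\mathrm E\{V_k-V_{k-1}\mid\mathcal F_{k-1}\}\le b_k$. Multiply by the indicator of $\{\tau\ge k\}\in\mathcal F_{k-1}$, take expectations, and sum over $m<k\le N$:
$$\mathrm EV_{\min(\tau,N)}\le e_m+\mathrm E\min(B_m,\delta).$$
If $B_m\le\delta$ and $\max_{m\le n\le N}V_n>\varepsilon$, then $V_{\min(\tau,N)}>\varepsilon$. Markov's inequality and $N\to\infty$ therefore yield
$$\mathrm P\Big\{\sup_{n\ge m}V_n>\varepsilon\Big\}\le\frac{e_m+\mathrm E\min(B_m,\delta)}{\varepsilon}+\mathrm P\{B_m>\delta\}.$$

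Taking $\delta=\infty$ gives (3). For $\delta=1$ the right side tends to zero as $m\to\infty$, by 1) and bounded convergence, since $B_m\to0$ almost surely. As $\varepsilon$ is arbitrary, $V_n\to0$ almost surely. ∎

## 6 Counterexamples

This section is not used in the proof. Correction (b) is needed because the printed conditions allow $\Delta_n=0$, and then the estimates never move. In the examples below, $q=1$, $\rho=2$, and the $\Delta_n$ are independent random signs.

**Example 1: all four printed conclusions fail.** Let $F(x,w)=wx^2$, with all $w_n^\pm$ independent and uniform on $\{0,1\}$, and let $v_n^\pm=0$. Then $f(x)=x^2/2$, $\mu=M=2$ and $c_1=c_2=\sigma_n=0$. For $\alpha_n=\beta_n=1/(4n+4)$ the printed quantities are
$$\gamma_n^\circ=2\alpha_n-\alpha_n^2,\qquad\phi_n^\circ=\alpha_n^2,\qquad\mu_n=\frac1{8n+7},\qquad z_n>2.$$
Every condition of every part of the theorem in [4] holds.

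Suppose $|\hat\theta_{n-1}|=t\ge12$. If $w_n^+=w_n^-$, then $|\hat\theta_n|\ge(1-2\alpha_n)t\ge t/2$. Otherwise
$$|\hat\theta_n|\ge\tfrac12(t-1)^2-t\ge4t.$$
Let $S_n$ be the random walk from $0$ that moves by $-1$ in the first case and by $+2$ in the second. Its drift is positive, so with positive probability it stays nonnegative and tends to infinity.

Start at $\hat\theta_0=12$. On that event, induction gives $|\hat\theta_n|\ge12\cdot2^{S_n}\to\infty$. By Fatou's lemma $\mathrm EV(\hat\theta_n)\to\infty$, which refutes 1)–3). Almost sure convergence fails, and so does the confidence estimate for large $\varepsilon$.

The faulty step in [4] is the expansion around $\theta_\star$. There the gradient at an intermediate point is bounded through $c_1$, which controls it only at $\theta_\star$.

**Necessity of (A.3).** Return to general $q$ and $\rho$. Assume (A.2), (2), and the independence and noise conditions, and let the pairs $(w_n^+,w_n^-)$ have a common law. Any bound of the form 3), with coefficients independent of the starting point $x=\hat\theta_0$, gives $\mathrm EV(\hat\theta_1)=\mathcal O(1+V(x))$. Hence $\mathrm E\|\hat\theta_1-x\|^\rho=\mathcal O(1+V(x))$.

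Every term on the right of (6) other than $u$ has $\rho$-th moment $\mathcal O(1+V(x))$. It follows that
$$\mathrm E\|\Delta_1\|^\rho\;\mathrm E|u|^\rho=\mathrm E\|u\Delta_1\|^\rho=\mathcal O(1+V(x)),$$
which is (A.3).

**Example 2: the printed coefficients fail even under (A.3).** Let $F(x,w)=x^2/2$, $\mu=2$, $M=1$, $v_n^\pm=0$, $\alpha_n=1/8$, $\beta_n=4^{-n}$ and $\hat\theta_0=1$. The printed quantities are $\gamma_n^\circ=1/4-\beta_n/16$, $\mu_n=\beta_n/(4-\beta_n)$ and $z_n\ge3$. They predict $V(\hat\theta_n)=\mathcal O((3/4)^n)$, whereas $V(\hat\theta_n)=(49/64)^n$.

**Example 3: an upper limit does not suffice in 2).** In Example 2, take $v_n^+=\sigma_n$, where $\sigma_n=\beta_n/n$ for even $n\ge2$ and $\sigma_n=0$ otherwise. With either set of coefficients, $\mu_n$ has order $n^{-2}$ for even $n$ and order $4^{-n}$ for odd $n$. So $\mu_n\to0$, $\limsup z_n\ge4$, and the product in 2) decays geometrically. But $\mathrm EV(\hat\theta_n)\ge(16n)^{-2}$ for even $n$.

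## 7 Conclusions

The theorem of [4] does not hold as printed. After corrections (a)–(d), its four conclusions follow from one expansion of the measurements, one telescoping inequality and one stopping time. The only new restriction on the observation model is (A.3). It is automatic for purely additive noise and for a sample shared by both measurements. For identically distributed pairs of samples, no bound of the form 3) is possible without it.
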